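# The Dembo–Cover–Thomas Inequality Far from Normal Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dembo–Cover–Thomas inequality bounds a combination of Rényi entropies of independent vectors in $\mathbb R^n$ and of their sum from below by $n\kappa$, where $\kappa$ is explicit and equality holds for normal densities. We determine how much can be gained far from the equality case. Fix the dimension, the weights and any order $0<r<\infty$. If the total variation distance from one escort density to the set of Gaussians tends to $1$, the lower bound improves to $(n+1)\kappa-o(1)$. An example stays strictly below $(n+1)\kappa$ at distances arbitrarily close to $1$. Thus, in this limit, Young's inequality, its reverse and Shannon's entropy power inequality gain exactly one dimension. For orders $r>1$, Rényi entropy power inequalities obtained by linearization gain at least one dimension when all summands are far from Gaussian. No moment or regularity assumptions are made. The $o(1)$ term is not explicit and may depend on $n$.

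## I. Introduction

Let $X\in\mathbb R^n$ have density $f$. Its Rényi entropy of order $r\in(0,\infty)$ is $h_r(X)=h_r(f)=\frac1{1-r}\log\int f^r$, with $h_1(X)=-\int f\log f$. Its *escort density* of order $r$ is $f^r/\int f^r$. Fix $m\ge2$ positive weights $\lambda_i$ with sum $1$ and entropy $H(\lambda)$, and set
$$b=\frac1r-1,\qquad \frac1{r_i}=1+\lambda_ib. \tag{1}$$
The inequality of Dembo, Cover and Thomas [1] states that independent $X_1,\dots,X_m$ with finite entropies $h_{r_i}(X_i)$ satisfy
$$J:=h_r\Big(\sum_iX_i\Big)-\sum_i\lambda_ih_{r_i}(X_i)\ \ge\ n\kappa, \tag{2}$$
where
$$\kappa=\frac12\Big(H(\lambda)+\frac{\log r}{r-1}-\sum_i\lambda_i\frac{\log r_i}{r_i-1}\Big)>0 \tag{3}$$
and the fractions are read as $1$ at order $1$. Equality holds for $X_i\sim\mathcal N(0,\lambda_i\mathbf K)$. For $r=1$, (2) is a form of Shannon's entropy power inequality (EPI). For $r>1$ and $r<1$ it is, respectively, the sharp Young inequality and its reverse [2], [3].

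Rioul [4] proves (2) and its equality case by transporting normal densities to the escort densities. He then derives Rényi EPIs (REPIs) from it, including those of Bobkov and Chistyakov [5], Ram and Sason [6], and Li [7]. The sharpness of such REPIs uniformly in the dimension is studied in [8].

Any improvement of (2) must account for the distance to the Gaussians. Christ [9] showed that near-extremizers of Young's inequality are near Gaussians. El Fartass, Gavalakis and Kontoyiannis [10] proved $L^1$ stability of the EPI without moment assumptions. These results concern deficits $J-n\kappa$ tending to zero. Bounds valid for larger deficits are known for $r=1$ under log-concavity [11] or a Poincaré inequality [12].

In this paper we find the exact deficit at which all resemblance to a Gaussian can be lost. It equals $\kappa$, at every order and in every dimension.

The closest precedents are in additive combinatorics. The Freiman–Bilu theorem [13], [14] bounds the rank of a set in terms of its doubling (see also [15]). Shao [16] found the optimal rank in terms of additive energy. Tao [17] obtained the gain $\frac12\log2-o(1)$ for two i.i.d. discrete variables of large entropy in a torsion-free group. From these works we take the strategy of passing to a progression and comparing with a Euclidean inequality, and from [16] the compression used in Lemma 6. The splitting argument is in the spirit of concentration-compactness [18].

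## II. The Gain of One Dimension

Let $u_i$ be the escort density of order $r_i$ of $X_i\sim f_i$. We regard $J$ as a function of $u=(u_1,\dots,u_m)$. For $r\ne1$,
$$e^{bJ(u)}=\frac{\|f_1*\cdots*f_m\|_r}{\prod_i\|f_i\|_{r_i}}=\big\|u_1^{1/r_1}*\cdots*u_m^{1/r_m}\big\|_r . \tag{4}$$
The last expression defines $J(u)$ for arbitrary probability densities $u_i$. For $r=1$ we have $u_i=f_i$, and we always assume that $u_i\log u_i$ is integrable. The value $J=+\infty$ is allowed. The same definitions apply on $\mathbb Z^n$ and on $\mathbb T=\mathbb R/\mathbb Z$.

The *overlap* of two densities is $\operatorname{ov}(v,w)=\int\min(v,w)$, which is one minus their total variation distance. Put
$$\rho(v)=\sup_\gamma\operatorname{ov}(v,\gamma),$$
where $\gamma$ ranges over Gaussian densities of arbitrary mean and nonsingular covariance. In the following statements $n\ge1$, $m\geq2$, $0<r<\infty$ and $\lambda$ are fixed.

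**Theorem 1.** *For every $\varepsilon>0$ there is $\eta>0$ such that, on $\mathbb R^n$,*
$$\min_i\rho(u_i)\le\eta\quad\Longrightarrow\quad J(u)\ge(n+1)\kappa-\varepsilon .$$

**Theorem 2.** *For every $\eta>0$ there are smooth, positive, even densities $f_i$ on $\mathbb R^n$ with Gaussian decay such that*
$$\max_i\rho(u_i)\le\eta\qquad\text{and}\qquad J(u)<(n+1)\kappa .$$
*For equal weights they can be taken identical.*

For two equal weights, the limiting deficit $\kappa$ is $\frac12\log2$ when $r=1$ and $\frac12\log\frac{27}{16}$ when $r=2$. We first derive consequences. The proofs are in Sections VI and VIII.

## III. Remainder Terms and Young's Inequality

Let $r>1$, and let primes denote conjugate exponents. If $X,Y$ have escorts $v,w$ of order $p$, their relative $p$-entropy, as used in [4], is $\Delta_p(X\|Y)=-p'\log\int v^{1/p}w^{1/p'}$. Let $\Delta^*(X_1)$ be the infimum of $\Delta_{r_1}(X_1\|Y)$ over Gaussian $Y$. Write $C_0=e^{b\kappa}<1$, so that $C_0^n$ is the sharp constant in Young's inequality on $\mathbb R^n$.

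**Proposition 1.** *Let $r>1$.*

*(i) The largest nondecreasing function $\Psi$ for which $J\ge n\kappa+\Psi(\Delta^*(X_1))$ always holds satisfies $\Psi(t)<\kappa$ for all $t$, and $\Psi(t)\to\kappa$ as $t\to\infty$.*

*(ii) For every $\varepsilon>0$ there is $\eta>0$ such that nonzero functions $f_i\in L^{r_i}(\mathbb R^n)$ with*
$$\frac{\|f_1*\cdots*f_m\|_r}{\prod_i\|f_i\|_{r_i}}\ge C_0^{\,n+1}+\varepsilon$$
*satisfy $\int|f_i|\gamma_i\ge\eta\|f_i\|_{r_i}\|\gamma_i\|_{r_i'}$ for all $i$ and some Gaussians $\gamma_i$. No such $\eta$ exists if the ratio is only assumed to exceed $C_0^{n+1}$.*

*Proof.* For $p>1$, Hölder's inequality on $\{v\le\gamma\}$ and on its complement gives
$$\operatorname{ov}(v,\gamma)\le\int v^{1/p}\gamma^{1/p'}\le\operatorname{ov}(v,\gamma)^{1/p}+\operatorname{ov}(v,\gamma)^{1/p'}.$$
Positive powers of Gaussians are multiples of Gaussians. Hence $\rho(u_1)\to0$ if and only if $\Delta^*(X_1)\to\infty$, if and only if the best correlation of $|f_1|$ in (ii) tends to $0$. Both claims follow from Theorems 1 and 2 and from (4), applied to the $|f_i|$. ∎

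In particular, no remainder term tending to infinity with $\Delta^*$ can be added to (2).

## IV. REPIs for Orders ≥ 1

Write $\kappa(\lambda)$ for (3), extended by continuity to vanishing weights, and let $N_r=e^{2h_r/n}$. The method of [4] yields $N_r^\alpha(\sum X_i)\ge c\sum N_r^\alpha(X_i)$ whenever $c,\alpha>0$ satisfy
$$2\alpha\kappa(\lambda)\ge\log c+H(\lambda)\quad\text{for all probability vectors }\lambda. \tag{5}$$
For $r>1$, this condition is verified in [4] for $0<\alpha\le1$ with $c=\frac1m\big[m\,r^{r'/r}(1-\frac1{mr'})^{mr'-1}\big]^\alpha$, and for $m=2$, $c=1$ with Li's exponent. For $r=1$ it holds with $c=\alpha=1$.

**Proposition 2.** *Let $r\ge1$, assume (5), and put $\widehat N_r=e^{2h_r/(n+1)}$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If the independent vectors $X_i\sim f_i$ in $\mathbb R^n$ have finite $r$-entropies and $\rho(f_i)\le\eta$ for all $i$, then*
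$$\widehat N_r^\alpha\Big(\sum_iX_i\Big)\ge(1-\varepsilon)\,c\sum_i\widehat N_r^\alpha(X_i).$$

*Proof.* Fix positive weights and $\varepsilon'>0$. We claim that, when $\rho(f_1)$ is small enough,
$$h_r\Big(\sum_iX_i\Big)-\sum_i\lambda_ih_r(X_i)\ge(n+1)\kappa(\lambda)-\varepsilon'. \tag{6}$$
For $r=1$ this is Theorem 1. For $r>1$ the left side equals $J+\sum\lambda_id_i$, where $d_i=h_{r_i}(X_i)-h_r(X_i)\ge0$. If $\lambda_1d_1\ge\kappa$, then (2) suffices.

Otherwise write $r_1=t+(1-t)r$ with $0<t<1$. Then
$$u_1=e^{(r_1-1)d_1}f_1^{\,t}\Big(f_1^r\Big/\!\int f_1^r\Big)^{1-t},$$
so Hölder's inequality gives $\int_Bu_1\le C(\int_Bf_1)^t$ for every set $B$, with $C=C(r,\lambda)$. Taking $B=\{f_1\le\gamma\}$ shows that $\rho(u_1)\le C\rho(f_1)^t+\rho(f_1)$, and Theorem 1 gives (6).

Now let $\mu_i=\widehat N_r^\alpha(X_i)/\sum_l\widehat N_r^\alpha(X_l)$. Fix an integer $M>m$ and take $\lambda_i$ proportional to $\lfloor M\mu_i\rfloor$, so that $\lambda_i\le\mu_i/(1-m/M)$. Only finitely many $\lambda$ occur, so one $\eta$ ensures (6) for all of them. Here summands of weight zero are discarded, which cannot increase the entropy of the sum, and (6) is trivial if only one remains. By (5) and (6),
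$$\log\frac{\widehat N_r^\alpha(\sum X_i)}{c\sum\widehat N_r^\alpha(X_i)}\ge\sum_i\lambda_i\log\frac{\mu_i}{\lambda_i}-\alpha\varepsilon'\ge\log\Big(1-\frac mM\Big)-\alpha\varepsilon'.$$
Take $M$ large and $\varepsilon'$ small. ∎

For Shannon's EPI, Theorem 2 with equal weights shows that $n+1$ cannot be replaced by a larger number, and that $\varepsilon$ cannot be taken to be $0$.

## V. Change of Order and Conditioning

**Lemma 1.** *Let the $u_i$ be probability mass functions (pmfs) on $\mathbb Z^n$ with finite support or Gaussian decay. Then $J(u)\ge0$, strictly if no $u_i$ is a point mass. Moreover, for some $C=C(r)$,*
$$\big\|u_1^{1-\lambda_1/2}*\cdots*u_m^{1-\lambda_m/2}\big\|_2\ge e^{-CJ(u)}. \tag{7}$$

*Proof.* For $t>-1$ put
$$\phi(t)=\log\big\|u_1^{1+\lambda_1t}*\cdots*u_m^{1+\lambda_mt}\big\|_{1/(1+t)}.$$
Hölder's inequality, applied to the convolution and then to the norm, shows that $\phi$ is convex. We have $\phi(0)=0$, and $\phi\le0$ on $(-1,0]$ by Young's inequality with constant $1$. If $Z_i\sim u_i$ are independent with sum $S$, differentiation gives
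$$\phi'(0)=\sum_i\lambda_i\big(H(S)-H(Z_i)\big)=\sum_i\lambda_iI(S;S-Z_i).$$
Thus $J(u)$ is the value at $t=b$ of the nonnegative, nondecreasing function $\phi(t)/t$, also when $b=0$.

If no $u_i$ is a point mass, then $S$ and $S-Z_i$ are correlated, so $\phi'(0)>0$. Convexity then forces $\phi>0$ on $(0,\infty)$ and $\phi<0$ on $(-1,0)$.

Finally, (7) says that $-\phi(-\frac12)\le CJ$. For $b\ge-\frac12$ this follows from the monotonicity of $\phi(t)/t$. For $b<-\frac12$, write $b=(1-s)b_0-s/2$ with $b_0\in(-1,b)$ and $0<s<1$. Then $bJ=\phi(b)\le s\phi(-\frac12)$. ∎

Write $v(E)$ for the mass of a set $E$, and $v|_E=v1_E/v(E)$.

**Lemma 2.** *On $\mathbb R^n$ or $\mathbb Z^n$, let $\tilde u_i=u_i|_{E_i}$, where $q_i=u_i(E_i)>0$. Then*
$$J(\tilde u)\le J(u)+\frac1b\sum_i\frac1{r_i}\log\frac1{q_i}\qquad(r<1), \tag{8}$$
$$q_1\cdots q_m\,J(\tilde u)\le J(u)+\sum_i\lambda_iH(q_i,1-q_i)\qquad(r=1). \tag{9}$$
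*For $r>1$ and any two tuples $u,\tilde u$,*
$$\big|e^{bJ(u)}-e^{bJ(\tilde u)}\big|\le\sum_i\|u_i-\tilde u_i\|_1^{1/r_i}. \tag{10}$$

*Proof.* Inequality (8) follows from (4) and $\tilde u_i\le u_i/q_i$.

For (9), condition on the indicators of the events $X_i\in E_i$. This does not increase the entropy of the sum, and it lowers that of $X_i$ by $H(q_i,1-q_i)$. So the right side of (9) is at least the average of $J$ over the conditioned tuples. Each of these values is nonnegative, and $\tilde u$ has weight $q_1\cdots q_m$.

For (10), replace the factors in (4) one at a time, using Young's inequality and $|x^{1/p}-y^{1/p}|^p\le|x-y|$ for $p>1$. ∎

## VI. A Periodization Proof of Theorem 2

Fix $0<s<\frac14$. Let $w_i$ be the density of $\mathcal N(0,\lambda_is^2/r_i)$ on $\mathbb R$, so that $J(w)=\kappa$. Let $\bar w_i(t)=\sum_{k\in\mathbb Z}w_i(t+k)$ be its periodization, a density on $\mathbb T$. We first show that
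$$J(\bar w)<\kappa . \tag{11}$$
The pmfs $w_{i,t}(k)=w_i(t+k)/\bar w_i(t)$ on $\mathbb Z$ satisfy $J(w_{1,t_1},\dots,w_{m,t_m})>0$ by Lemma 1.

For $r\ne1$ we use the Minkowski argument by which Young's inequality tensorizes [2]. Let $G=w_1^{1/r_1}*\cdots*w_m^{1/r_m}$, and let $\bar G$ be the convolution of the $\bar w_i^{1/r_i}$ on $\mathbb T$. With $t_m=t-t_1-\dots-t_{m-1}$,
$$G(t+k)=\int_{[0,1)^{m-1}}\prod_i\bar w_i(t_i)^{1/r_i}\,\big[w_{1,t_1}^{1/r_1}*\cdots*w_{m,t_m}^{1/r_m}\big](k)\,dt_1\cdots dt_{m-1}.$$
If $r>1$, the bracket has $\ell^r$ norm less than $1$, so Minkowski's inequality gives $\sum_kG(t+k)^r<\bar G(t)^r$. If $r<1$, both inequalities are reversed. Integrating over $t\in[0,1)$ gives (11) in either case.

For $r=1$, let $W_i\sim w_i$ be independent with sum $S$, and let bars denote reduction modulo $1$. The chain rule gives
$$J(w)-J(\bar w)=H(S|\bar S)-\sum_i\lambda_iH(W_i|\bar W_i).$$
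Since $H(S|\bar S)\ge H(S|\bar W_1,\dots,\bar W_m)$, this is at least an average of the positive numbers $J(w_{1,t_1},\dots,w_{m,t_m})$. This proves (11).

Now let $\psi_i$ be the density on $\mathbb T$ proportional to $\bar w_i^{1/r_i}$, and put $\psi=\psi_1*\cdots*\psi_m$. Let $\gamma_i$ and $\gamma$ be the densities of $\mathcal N(0,\lambda_i\mathbf I)$ and $\mathcal N(0,\mathbf I)$ on $\mathbb R^n$. The example is
$$f_i(x)=c_i\,\gamma_i(x)\,\psi_i(Lx_1), \tag{12}$$
where $c_i$ normalizes and $L\to\infty$. For integrable $F$ and bounded $1$-periodic $\chi$, Fejér's lemma gives $\int F(x)\chi(Lx_1)\,dx\to\int F\int_{\mathbb T}\chi$. Hence $c_i\to1$ and $h_{r_i}(f_i)\to h_{r_i}(\gamma_i)+h_{r_i}(\psi_i)$.

Let $Y_i\sim\gamma_i$ be independent, with first coordinates $Y_{i,1}$. Then
$$f_1*\cdots*f_m(x)=\gamma(x)\,\mathbb E\Big[\prod_ic_i\psi_i(LY_{i,1})\,\Big|\,\sum_iY_i=x\Big].$$
Conditionally, $(Y_{i,1})_{i<m}$ is Gaussian with a nonsingular covariance that does not depend on $x$. Multiplied by $L$ and reduced modulo $1$, it therefore converges in total variation to the uniform law on $\mathbb T^{m-1}$, uniformly in $x$. As $\psi$ is continuous and positive, the convolution equals $(1+o(1))\gamma(x)\psi(Lx_1)$ uniformly. Its $r$-entropy thus tends to $h_r(\gamma)+h_r(\psi)$, and
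$$J(u)\to n\kappa+J(\bar w)<(n+1)\kappa .$$

It remains to bound $\rho(u_i)$. Passing to marginals cannot decrease overlap. The first marginal of $u_i$ is $\mu(t)=(1+o(1))\varphi(t)\bar w_i(Lt)$, where $\varphi$ is a fixed Gaussian density. Let $\nu$ be any Gaussian density on $\mathbb R$, with standard deviation $\sigma$. For every set $B$ we have $\operatorname{ov}(\mu,\nu)\le\mu(B^c)+\nu(B)$.

- If $\sigma\ge1/L$, take $B=\{t:\operatorname{dist}(Lt,\mathbb Z)\le\sqrt s\}$. A periodized Gaussian of variance at least $1$ has density at most $2$, so $\nu(B)\le4\sqrt s$. By Fejér's lemma and Chebyshev's inequality, $\mu(B^c)\le s/r_i+o(1)$.
- If $\sigma<1/L$, let $B^c$ be the interval of radius $L^{-1/2}$ about the mean of $\nu$. Then $\nu(B)\le1/L$ and $\mu(B^c)=O_s(L^{-1/2})$.

Hence $\limsup_{L\to\infty}\rho(u_i)\le4\sqrt s+s/r_i$. Choosing $s$ small and then $L$ large proves Theorem 2. ∎

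## VII. Lattice Variables and Progressions

In this section all pmfs have finite support. A *progression* of rank $k\ge0$ is a set
$$P=\Big\{\sum_{\nu=1}^kx_\nu z_\nu:\ x_\nu\in\mathbb Z,\ |x_\nu|\le N_\nu\Big\},$$
with generators $z_\nu\in\mathbb Z^n$ and integers $N_\nu\ge1$. It is *$t$-proper* if the sums with $|x_\nu|\le tN_\nu$ are distinct, and *proper* if it is $1$-proper. Note that $P-P=P+P$ is covered by $2^k$ translates of $P$. For a pmf $v$ put
$$\omega_d(v)=\sup\big\{\operatorname{ov}(v,1_{a+P}/|P|):\ a\in\mathbb Z^n,\ P\text{ proper of rank}\le d\big\}.$$
Clearly $\omega_d(v|_E)\le\omega_d(v)/v(E)$.

**Proposition 3.** *For every integer $d\ge0$ and every $\varepsilon>0$ there is $\eta>0$ such that finitely supported pmfs on $\mathbb Z^n$ with $\omega_d(u_1)\le\eta$ satisfy $J(u)\ge(d+1)\kappa-\varepsilon$.*

The proof uses three published results.

**(A)** (Balog–Szemerédi–Gowers and Freiman [19].) If $E\subset\mathbb Z^n$ is finite and $\|1_E*1_E\|_2^2\ge c|E|^3>0$, there is a progression $P$ of rank at most $C$ with $|P|\le C|E|$ and $|E\cap(a+P)|\ge|E|/C$ for some $a$. Here $C=C(c)$.

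**(B)** ([13], [20].) A progression $P$ of rank $k$ lies in an $m$-proper progression of rank at most $k$ and cardinality at most $C(k,m)|P|$.

**(C)** (Hardy–Littlewood [21, Ch. X]; see [16, Lemma 3.1].) Let $A_0,\dots,A_m\subset\mathbb Z$ have odd cardinalities. The number of solutions of $a_0+\dots+a_m=0$ with $a_i\in A_i$ does not decrease when each $A_i$ is replaced by the centered interval of the same cardinality.

For the rest of the section, pmfs, sets and progressions depend on a suppressed index $j\in\mathbb N$. To avoid subsequences, limits are taken along a fixed nonprincipal ultrafilter, and assertions are meant on a set of indices belonging to it. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $j$.

**Definition.** A *scale* is a sequence $P$ of progressions of bounded rank. A set $E$ is *adapted* to $(v,P)$ if it is covered by $O(1)$ translates of $P$ and $v\lesssim1/|P|$ uniformly on $E$. We write $\theta(v,P)$ for the supremum of $\lim v(E)$ over adapted $E$.

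**Lemma 3 (Splitting).** *Let $\theta=\theta(v,P)$. There is a set $E$ with $\lim v(E)=\theta$ such that $\theta(v|_E,P)=1$ if $\theta>0$, and $\theta(v|_{E^c},P)=0$ if $\theta<1$.*

*Proof.* Finite unions of adapted sets are adapted, so there are adapted $E^1\subset E^2\subset\cdots$ with $\lim v(E^l)\uparrow\theta$. At index $j$, take $E=E^l$ for the largest $l\le j$ such that $v(E^l)\le\theta+1/l$. This $l$ tends to infinity. Hence $E$ contains every fixed $E^l$ and $\lim v(E)=\theta$, which gives the claim about $v|_E$.

If $E'\subset E^c$ were adapted to $(v|_{E^c},P)$ with positive limiting mass, then $E'\cup E^l$ would contradict the definition of $\theta$ for large $l$. ∎

**Lemma 4 (Common Scale).** *If $J(u)=O(1)$, there is a scale $P$ with $\theta(u_i,P)>0$ for all $i$.*

*Proof.* We first select one level set of each $u_i$. Put $a_i=1-\lambda_i/2$ and $\sigma=\sum a_i=m-\frac12>1$. For integers $k\ge0$ let
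$$E_{i,k}=\{2^{-k-1}<u_i\le2^{-k}\},\qquad y_{i,k}=2^{-k}|E_{i,k}|,$$
so that $\sum_ky_{i,k}\le2$. For $\mathbf k=(k_1,\dots,k_m)$ define
$$T_{\mathbf k}=2^{-\sum a_ik_i}\,\|1_{E_{1,k_1}}*\cdots*1_{E_{m,k_m}}\|_2 .$$
By (7), $\sum_{\mathbf k}T_{\mathbf k}\gtrsim1$.

Young's inequality bounds the norm in $T_{\mathbf k}$ by $\prod|E_{i,k_i}|^{s_i}$ whenever $0<s_i\le1$ and $\sum s_i=\sigma$. Let $\tau=\min_i\lambda_i/4$. Starting from $s_i=a_i$, add $\tau$ at an index where $k_i$ is least and subtract $\tau$ at one where it is greatest. This gives
$$T_{\mathbf k}\le2^{-\tau(\max k_i-\min k_i)}\Big(\sum_iy_{i,k_i}\Big)^\sigma. \tag{13}$$
Hence $\sum T_{\mathbf k}^{1/\sigma}\lesssim1$. Since $\sum T_{\mathbf k}\le(\max T_{\mathbf k})^{1-1/\sigma}\sum T_{\mathbf k}^{1/\sigma}$, some $T_{\mathbf k}\gtrsim1$, and by (13) its indices differ by $O(1)$. With $N=2^{k_1}$ and $E_i=E_{i,k_i}$, we obtain
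$$u_i\asymp1/N\text{ on }E_i,\qquad|E_i|\lesssim N,\qquad\|1_{E_1}*\cdots*1_{E_m}\|_2\gtrsim N^{m-1/2}. \tag{14}$$

Next fix a small constant $\zeta>0$ and start with $R=E_1$. While $\|1_R*1_R\|_2^2\ge\zeta N^3$, use (A) to remove from $R$ a piece of size $\asymp N$ lying in a translate of a progression of bounded rank and size $\asymp N$. This stops after $O(1)$ steps. By Parseval's identity and the Cauchy–Schwarz inequality, the final remainder satisfies
$$\|1_R*1_{E_2}*\cdots*1_{E_m}\|_2\lesssim N^{m-2}\|1_R*1_R\|_2^{1/2}\|1_{E_2}*1_{E_2}\|_2^{1/2}\lesssim\zeta^{1/4}N^{m-1/2},$$
with constants independent of $\zeta$. So for small $\zeta$, the last bound in (14) persists when $E_1$ is replaced by one of the removed pieces.

Let $P$ be the progression of that piece. Then $\theta(u_1,P)>0$. For each $i\ge2$, bounding the other factors in $\ell^1$ gives
$$N^3\lesssim\|1_P*1_{E_i}\|_2^2\le|P|\,|E_i|\max_a|E_i\cap(a+P)|.$$
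Some $E_i\cap(a+P)$ therefore has size $\gtrsim N$, and $\theta(u_i,P)>0$. ∎

**Lemma 5 (Separation).** *If $\theta(u_i,P)=1$ and $\theta(u_l,P)=0$ for some $i,l$ and some scale $P$, then $J(u)\to\infty$.*

*Proof.* Otherwise Lemma 4 gives a scale $Q$ with $\theta(u_i,Q)>0$ and $\theta(u_l,Q)>0$. Intersect a set of positive limiting mass adapted to $(u_i,Q)$ with one of mass close to $1$ adapted to $(u_i,P)$. By the pigeonhole principle we get $E\subset(a+P)\cap(a'+Q)$ with $u_i(E)\gtrsim1$ and $u_i\lesssim1/\max(|P|,|Q|)$ on $E$. Hence $|E|\asymp|P|\asymp|Q|$.

We now use Ruzsa's covering argument. Since $|Q+E|\le|Q+Q|\lesssim|E|$, a maximal family of disjoint sets $x+E$ with $x\in Q$ has $O(1)$ members. By maximality, the corresponding sets $x+E-E\subset x+P+P$ cover $Q$. So $O(1)$ translates of $P$ cover $Q$, and every set adapted to $(u_l,Q)$ is adapted to $(u_l,P)$. This contradicts $\theta(u_l,P)=0$. ∎

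**Lemma 6 (Large Boxes).** *Let $\Pi=\prod_{\nu=1}^k\{-N_\nu,\dots,N_\nu\}$, with $k\geq1$ fixed and all $N_\nu\to\infty$. If the $u_i$ are supported in $\Pi$ and $u_i\lesssim1/|\Pi|$, then $\lim J(u)\ge k\kappa$.*

*Proof.* Let $V=|\Pi|$. Call a nonnegative function $f$ on $\mathbb Z^k$ or $\mathbb R^k$ *flat* if $f\lesssim1/V$, its support has measure $\lesssim V$, and $\int f\to1$. A flat function is $\gtrsim1/V$ on a set of measure $\gtrsim V$. It follows that the pmfs $f_i\propto u_i^{1/r_i}$ are flat, and so is $g=f_1*\cdots*f_m$.

Let $\Phi_s(t)$ be the convex function $t^s$, $t\log t$ or $-t^s$, according as $s>1$, $s=1$ or $s<1$. Put $I_s(f)=\lim V^{-1}\int\Phi_s(Vf)$. For flat $f$, the limit of $h_s(f/\int f)-\log V$ is finite. It equals $\frac1{1-s}\log|I_s(f)|$, or $-I_1(f)$ when $s=1$, and so is a decreasing function of $I_s(f)$.

*Compression.* To compress a finite set $E$ in direction $\nu$, replace each nonempty section parallel to that axis, of $l$ points, by the centered interval of $2\lfloor l/2\rfloor+1$ points. Let $E^\sharp$ be the result of compressing in directions $1,\dots,k$ in turn. This operation preserves inclusions and centered boxes. Uniformly over subsets of the $m$-fold sumset of $\Pi$, we have $|E^\sharp|=|E|+o(V)$. Nested sections remain nested under each compression, so all axis-parallel sections of $E^\sharp$ are centered intervals. Apply (C) section by section, after adding a point to nonempty sections of even size. It shows that the number of solutions of $x_1+\dots+x_m=x_0$ with $x_i\in E_i$ does not decrease when all the $E_i$ are compressed.

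Define $f_i^\sharp=\int_0^\infty1_{\{f_i>t\}^\sharp}\,dt$ and $\tilde g=f_1^\sharp*\cdots*f_m^\sharp$. The superlevel sets of $f_i^\sharp$ and $f_i$ differ in size by $o(V)$. Hence $f_i^\sharp$ and $\tilde g$ are flat, and $I_s(f_i^\sharp)=I_s(f_i)$. For fixed $t>0$ and $E=\{g>t/V\}$, integrating the counting inequality over the levels gives $g(E)\le\tilde g(E^\sharp)$. Therefore
$$\sum(g-t/V)_+\le\tilde g(E^\sharp)-t|E^\sharp|/V+o(1)\le\sum(\tilde g-t/V)_++o(1).$$
On a bounded interval, $\Phi_r$ is a uniform limit of functions $x\mapsto cx+\sum c_l(x-t_l)_+$ with $c_l\ge0$. Thus $I_r(g)\le I_r(\tilde g)$.

*Passage to $\mathbb R^k$.* Extend $f_i^\sharp$ to a function $\bar f_i$ that is constant on the unit cubes centered at lattice points. The value of $\bar g=\bar f_1*\cdots*\bar f_m$ at $y$ is a convex combination of the values $\tilde g(x)$ with $\|x-y\|_\infty\le m/2$. Since $f_1^\sharp$ is unimodal on axis-parallel lines, each standard basis vector $e_\nu$ satisfies
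$$\|f_1^\sharp(\cdot+e_\nu)-f_1^\sharp\|_1\lesssim1/N_\nu=o(1).$$
Together with $f_2^\sharp\lesssim1/V$, this gives $\|\tilde g(\cdot+e_\nu)-\tilde g\|_\infty=o(1/V)$. Hence $I_r(\bar g)=I_r(\tilde g)\ge I_r(g)$, while $I_{r_i}(\bar f_i)=I_{r_i}(f_i)$. Inequality (2) in $\mathbb R^k$, applied to the normalized $\bar f_i$, completes the proof. ∎

**Lemma 7.** *If $\omega_d(u_1)\to0$ and some scale $P$ has $\theta(u_i,P)=1$ for all $i$, then $\lim J(u)\ge(d+1)\kappa$.*

*Proof.* Condition each $u_i$ on an adapted set of limiting mass arbitrarily close to $1$. This preserves $\omega_d(u_1)\to0$, and by Lemma 2 it suffices to treat the conditioned pmfs. So assume that all supports are adapted.

Adjoin to $P$ the $O(1)$ translation vectors needed to cover the supports, as new generators with $N_\nu=1$, and apply (B). We obtain an $m$-proper scale $Q$ containing all supports, with $u_i\lesssim1/|Q|$. Order its side parameters so that $N_1,\dots,N_k\to\infty$ and the others are bounded. Then $Q$ is a union of $O(1)$ translates of a proper progression of rank $k$. Hence $\omega_k(u_1)\gtrsim1$, which forces $k\ge d+1$.

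Put $M_{k+1}=2mN_1+1$ and $M_{\nu+1}=(2mN_\nu+1)M_\nu$ for $\nu>k$. The map
$$\sum_\nu x_\nu z_\nu\longmapsto\Big(x_1+\sum_{\nu>k}M_\nu x_\nu,\ x_2,\dots,x_k\Big)$$
is well defined and injective for $|x_\nu|\le mN_\nu$, and it respects sums of $m$ elements of $Q$. It therefore preserves $J$. It sends $Q$ into a box in $\mathbb Z^k$ of cardinality $\asymp|Q|$ whose sides all tend to infinity. Lemma 6 gives $\lim J(u)\ge k\kappa\ge(d+1)\kappa$. ∎

*Proof of Proposition 3.* Let
$$\beta=\lim_{\eta\downarrow0}\ \inf\{J(u):\omega_d(u_1)\le\eta\}.$$
We must show that $\beta\ge(d+1)\kappa$, and may assume $\beta<\infty$. Choose a sequence with $\omega_d(u_1)\to0$ and $J(u)\to\beta$. Lemma 4 gives a scale $P$ with $\theta_i:=\theta(u_i,P)>0$ for all $i$. Take $E_i$ from Lemma 3, and set $u_i^{(0)}=u_i|_{E_i}$ and, when $\theta_i<1$, $u_i^{(1)}=u_i|_{E_i^c}$.

Call a tuple *mixed* if its $i$th entry is $u_i^{(0)}$ or $u_i^{(1)}$ for each $i$, and both superscripts occur. By Lemma 5, $J\to\infty$ on every mixed tuple.

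Suppose $r\le1$. By (8) and (9), $J$ is bounded on every mixed tuple, so there is none. Thus all $\theta_i=1$, and Lemma 7 applies.

Suppose $r>1$, so that $b<0$. Split each factor in (4) over $E_i$ and $E_i^c$, expand, and use the triangle inequality. Terms containing a part whose mass tends to zero vanish in the limit by Young's inequality. Mixed terms vanish because $e^{bJ}\to0$. Two terms remain. Lemma 7 applies to $u^{(0)}$. If all $\theta_i<1$, the definition of $\beta$ applies to $u^{(1)}$, since $\omega_d(u_1^{(1)})\to0$. Hence
$$e^{b\beta}\le p_0\,e^{b(d+1)\kappa}+p_1\,e^{b\beta},\qquad p_0=\prod_i\theta_i^{1/r_i}>0,\quad p_1=\prod_i(1-\theta_i)^{1/r_i}.$$
Since $\sum1/r_i=m+b>1$, we may lower the exponents proportionally until they sum to $1$, and the arithmetic–geometric mean inequality then gives $p_0+p_1\le1$. It follows that $e^{b\beta}\le e^{b(d+1)\kappa}$, that is, $\beta\ge(d+1)\kappa$. ∎

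## VIII. A Discretization Proof of Theorem 1

Suppose that $J(u)<(n+1)\kappa-\varepsilon$ on $\mathbb R^n$. Let $\eta\in(0,1)$ be given by Proposition 3 with $d=n$. After relabeling, it suffices to bound $\rho(u_1)$ below by a positive number depending only on $\eta$ and $n$.

*Reduction to step functions.* We approximate the $u_i$ in $L^1$ by compactly supported densities that are constant on the cubes of a common grid, keeping the strict inequality for $J$. For $r>1$ this is possible by (10). For $r\le1$, first condition on $\{|x|\le R,\ u_i(x)\le R\}$ with $R$ large, using (8) or (9). Then average each $f_i$ over the cubes of a fine grid. As the mesh tends to zero, these averages and their convolution stay uniformly bounded, stay in a fixed compact set, and converge in $L^1$. So the entropies and the escorts converge.

The function $\rho$ is continuous in $L^1$, and both $\rho$ and $J$ are invariant under a common dilation. We may therefore assume that the $f_i$ have compact support and are constant on the cubes $z+[0,1)^n$, $z\in\mathbb Z^n$.

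*Sampling.* For an integer $M$, the pmf $p_i(x)=M^{-n}f_i(x/M)$ on $\mathbb Z^n$ has escort $v_i(x)=M^{-n}u_i(x/M)$. The quantity $M^n(p_1*\cdots*p_m)(x)$ is a Riemann sum for $(f_1*\cdots*f_m)(x/M)$, with error $O(1/M)$ uniformly in $x$. Each discrete entropy thus equals the corresponding continuous entropy plus $n\log M+o(1)$, and $J(v)\to J(u)$.

Fix $M\ge8/\eta^2$ with $J(v)<(n+1)\kappa-\varepsilon$. Proposition 3 gives a point $a$ and a proper progression $P$ of rank at most $n$ with $\operatorname{ov}(v_1,1_{a+P}/|P|)>\eta$.

*From the progression to a Gaussian.* Let $S=\{v_1\ge\eta/(2|P|)\}$ and $T=S\cap(a+P)$. Then
$$|S|\le2|P|/\eta,\qquad|T|\ge\eta|P|/2 .$$
The set $S$ is a disjoint union of lattice cubes of side $M$, so $T$ has density at least $\eta^2/4$ in one of them. For each axis, some parallel line of that cube contains at least $\eta^2M/4\ge2$ points of $T$. Two of these are at distance at most $8/\eta^2$. Hence there are integers $t_l$ with
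$$t_le_l\in P-P,\qquad1\le t_l\le8/\eta^2\qquad(l=1,\dots,n).$$
So $P$ has rank exactly $n$, and its generators $z_\nu$ form a basis of a lattice of index at most $(8/\eta^2)^n$ in $\mathbb Z^n$. The parallelepiped
$$K=\Big\{\sum_\nu x_\nu z_\nu:\ x_\nu\in\mathbb R,\ |x_\nu|\le2N_\nu\Big\}$$
therefore has volume at most $(16/\eta^2)^n|P|$. It contains $P$ and every $e_l$, so $T+[0,1)^n\subset a+(n+1)K$.

Since $K$ is a linear image of a cube, some Gaussian density is at least $c_n/\operatorname{vol}K$ on $a+(n+1)K$, where $c_n>0$ depends only on $n$. The dilated density $M^{-n}u_1(\cdot/M)$ is at least $\eta/(2|P|)$ on $T+[0,1)^n$. Integrating the smaller of the two densities over this set, which has volume $|T|$, gives
$$\rho(u_1)\ge\frac\eta2\,\min\Big\{\frac\eta2,\ c_n\Big(\frac{\eta^2}{16}\Big)^n\Big\}>0 .$$
This proves Theorem 1. ∎
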